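# A SHARP SMOOTHNESS CONDITION FOR FOURIER AND HERMITE SERIES REGRESSION ESTIMATES WHEN THE DENSITY IS ONLY INTEGRABLE

Claude

*Autonomous unpublished manuscript*

## Summary

The Fourier and Hermite series estimates of a regression $m(x)=\mathrm E\{Y|X=x\}$ are ratios whose denominator estimates the density $f$ of $X$. We ask when almost everywhere consistency of the denominator carries over to the ratio if $f$ is only integrable. For $\mathrm EY^2<\infty$, and under the usual conditions on the number of terms, it does so for all regressions with modulus of continuity $\omega$ if and only if
$$\int_0\frac{\omega(t)}{t\sqrt{\log(1/t)}}\,dt<\infty .$$
For sufficiency a mean square modulus is enough. If the integral diverges, there is a distribution with binary $Y$ for which, at almost all points of the support of $X$, the density estimate is consistent and the regression estimate is unbounded in probability. In the Fourier case we also characterize the bounded $m$ for which the series of $mf$ and $m$ times the series of $f$ are equiconvergent almost everywhere for every density.

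*Key words and phrases:* Regression function, Fourier series, Hermite series, almost everywhere convergence, Riesz product.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, let $X$ have a density $f$, and put $m(x)=\mathrm E\{Y|X=x\}$. Greblicki and Pawlak [6] studied the estimate $\hat m=\hat g/\hat f$, where
$$\hat g(x)=n^{-1}\sum_{j=1}^nY_j\varphi_N(x,X_j),\qquad \hat f(x)=n^{-1}\sum_{j=1}^n\varphi_N(x,X_j),$$
$N=N(n)$, and $\varphi_N$ is the kernel of the Fourier or the Hermite series. They obtained consistency at almost all points for $f,mf\in L_p$, $p>1$. They advised against expecting it for $p=1$, since the denominator may then diverge by the example of Kolmogorov [8]. No fixed choice of $N(n)\to\infty$ prevents this, see Konyagin [9]. The kernel estimate needs no such restriction, see Greblicki, Krzyżak and Pawlak [5].

This explanation leaves open whether the denominator is the only obstacle. If a nonnegative $f$ has an almost everywhere convergent Fourier series, does $mf$ have one too? For constant $f$ and $m\in L_2$ the answer is the theorem of Carleson [2].

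Earlier work gives two kinds of answers. The first restricts the size of $f$. For bounded $m$, the class $L_p$ of Hunt [7] may be replaced by $L\log L\log\log\log L$, see Antonov [1], and by $L\log L$ according to the preprint [11]. The second restricts $m$. Steinhaus' equiconvergence theorem ([17], Chapter II, Section 6) covers Lipschitz $m$. By Fubini's theorem its argument extends, almost everywhere, to moduli of continuity satisfying Dini's condition $\int_0\omega(t)t^{-1}dt<\infty$.

We show that the exact condition on the modulus is
$$\int_0\frac{\omega(t)}{t\sqrt{\log(1/t)}}\,dt<\infty .\tag{1}$$
Assume $\mathrm EY^2<\infty$. Under (1), the estimate is consistent at almost every point at which $f$ and the lower limit of its partial sums are positive (Theorems 1 and 2). If (1) fails, it can be inconsistent almost everywhere although the series of $f$ converges almost everywhere (Theorem 3). Thus Carleson's theorem does not extend from constant $f$ to densities with convergent series, even for continuous $m$. For $\omega(t)=\log^{-\beta}(1/t)$ the condition is $\beta>1/2$, whereas Dini's requires $\beta>1$. Theorem 4 shows that, with no hypothesis on the partial sums of $f$, Dini's condition cannot be weakened. Theorem 5 carries Theorems 2 and 3 over to the Hermite series.

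The integral (1) is known from random Fourier series and Gaussian processes, see Salem and Zygmund [12] and Fernique [4]. Here it arises from the duality method of Kolmogorov, Seliverstov and Plessner ([17], Chapter XIII, Section 1), which we apply in the space $L_2(f)$. The counterexample uses Riesz products, familiar from divergent Walsh series [14], and quadratic phases, used for double Fourier series by Fefferman [3]. Its main difficulty is to keep the series of $f$ convergent while that of $mf$ diverges.

## 2. Trigonometric series estimate

In Sections 2–6, $X$ takes values in $Q=[-\pi,\pi]$ and functions on $Q$ are extended periodically. "Almost all" refers to Lebesgue measure, and $C$ denotes constants which may change from line to line. The kernel is $\varphi_N(x,y)=D_N(x-y)$, where
$$2\pi D_N(t)=\sum_{|k|\le N}e^{ikt}=\big(e^{-iNt}-e^{i(N+1)t}\big)q_1(t),\qquad q_r(t)=\frac1{1-re^{it}} .\tag{2}$$
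The number of terms satisfies
$$N(n)\to\infty,\qquad N(n)/n\to0 .\tag{3}$$

Let $c_k(u)$ and $S_Nu$ be the Fourier coefficients and partial sums of $u$, and put
$$u^*(x)=\sup_{K\le L}\Big|\sum_{k=K}^Lc_k(u)e^{ikx}\Big|,\qquad \Delta_N(m,f)=S_N(mf)-mS_Nf .$$
In the identity
$$\hat m(x)-m(x)=\frac{\hat g(x)-m(x)\hat f(x)}{\hat f(x)}\tag{4}$$
the numerator has mean $\Delta_N(m,f)(x)$. The denominator has mean $S_Nf(x)$ and is almost surely nonzero.

A modulus of continuity is a continuous, nondecreasing, subadditive function $\omega$ with $\omega(0)=0$. We write $m\in H^\omega$ if $|m(x)-m(y)|\le\omega(|x-y|)$ for all real $x,y$. The positive results use the mean square modulus
$$\Omega(\delta)=\sup_{|t|\le\delta}\big(\mathrm E|m(X+t)-m(X)|^2\big)^{1/2}.$$

**Condition (S).** *The regression has a locally integrable version $m$, defined also where $f=0$, for which (1) holds with $\Omega$ in place of $\omega$.*

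This holds if $m\in H^\omega$ and $\omega$ satisfies (1). It also admits discontinuous and unbounded regressions.

## 3. Points of consistency of trigonometric series estimate

The first lemma is classical and goes back to Kuttner and to Marcinkiewicz and Zygmund, see [17], Chapter XIII, Section 5. We recall the argument.

**LEMMA 1.** *If $f$ is real and integrable, then $f^*(x)<\infty$ at almost all $x$ with $\inf_NS_Nf(x)>-\infty$.*

**PROOF.** Put $Z_N(x)=\sum_{k=1}^Nc_k(f)e^{ikx}$, so that $S_Nf=c_0(f)+2\operatorname{Re}Z_N$. The arithmetic means of $Z_N(x)$ converge almost everywhere. Let $x$ be such a point and also a density point of $E=\{\inf_NS_Nf\ge-A\}$. Two summations by parts give
$$Z_N(x+t)=e^{iNt}Z_N(x)+O(1)\qquad\text{for }|t|\le5/N .$$
For large $N$ there is such a $t$ with $x+t\in E$ and $2\operatorname{Re}\{e^{iNt}Z_N(x)\}\le-|Z_N(x)|$. Hence $|Z_N(x)|\le A+O(1)$. Letting $A$ run through the integers completes the proof. ∎

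For an integer $M$ and $0<r<1$ define
$$T_{M,r}u(x)=\frac1{2\pi}\int_Qe^{iM(x-y)}q_r(x-y)u(y)\,dy=\sum_{l\ge0}r^lc_{M+l}(u)e^{i(M+l)x}.$$
Summation by parts gives $|T_{M,r}u|\le u^*$. The next inequality is the source of the square root in (1). Estimating the kernel by its absolute value would give the square of the logarithm in it.

**LEMMA 2.** *Let $f\ge0$ be integrable and $E_A=\{x\in Q:f^*(x)\le A\}$. For all $h\in L_2(f)$,*
$$\int_{E_A}\sup_M|T_{M,r}(hf)(x)|^2dx\le CA\log\frac2{1-r}\int_Q|h|^2f\,dy .$$

**PROOF.** It suffices to replace the supremum by an arbitrary measurable choice $M=M(x)$. Put $\kappa_x(y)=(2\pi)^{-1}e^{iM(x)(x-y)}q_r(x-y)$ and consider $Th(x)=\int\kappa_xhf\,dy$ as an operator from $L_2(f)$ to $L_2(E_A)$. The kernel of $TT^*$ is $G(x,z)=\int\kappa_x\bar\kappa_zf\,dy$.

With $\alpha=re^{i(x-y)}$ and $\beta=re^{-i(z-y)}$ we have
$$\frac1{(1-\alpha)(1-\beta)}=\frac1{1-\alpha\beta}\Big(\frac1{1-\alpha}+\frac\beta{1-\beta}\Big),$$
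and $\alpha\beta=r^2e^{i(x-z)}$ does not depend on $y$. Therefore, with $K=M(x)-M(z)$ and $x,z\in E_A$,
$$2\pi|1-r^2e^{i(x-z)}|\,|G(x,z)|=\Big|\sum_{l\ge0}r^lc_{K+l}(f)e^{ilx}+\sum_{l\ge1}r^lc_{K-l}(f)e^{-ilz}\Big|\le f^*(x)+f^*(z)\le2A .$$
Since $\int_Q|1-r^2e^{it}|^{-1}dt\le C\log(2/(1-r))$, Schur's test gives the required bound for $\|TT^*\|=\|T\|^2$. ∎

**THEOREM 1.** *Let $f$ be any density, let $mf$ be integrable, and let (S) hold. Then $\Delta_N(m,f)(x)\to0$ at almost all $x$ such that $f(x)>0$ and $\inf_NS_Nf(x)>-\infty$.*

**PROOF.** Let $\phi$ be a smooth probability density supported in $[-1,1]$. Put
$$\delta_b=\exp(-4^b),\quad m_b(y)=\int m(y+\delta_bs)\phi(s)\,ds,\quad h_b=m_b-m_{b-1},\quad\eta_b=\Omega(2\delta_{b-1}).$$
By (S) and the monotonicity of $\Omega$, we have $\sum_{b>b_0}2^b\eta_b<\infty$ for some $b_0$. All sums below are over $b>b_0$.

Write $\|\cdot\|_f$ for the norm of $L_2(f)$. Minkowski's inequality and $\int\phi'=0$ give
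$$\|m_b(\cdot+t)-m\|_f\le\Omega(|t|+\delta_b),\qquad\|m_b'(\cdot+t)\|_f\le C\delta_b^{-1}\Omega(|t|+\delta_b).$$
Consequently
$$\|h_b\|_f\le2\eta_b,\qquad\|h_b(\cdot+t)-h_b\|_f\le C\eta_b\min(1,|t|/\delta_b)\quad\text{for }|t|\le\delta_{b-1}.\tag{5}$$

In $\Delta_N(h_b,f)(x)=\int D_N(x-y)(h_b(y)-h_b(x))f(y)\,dy$ we use (2) and replace $q_1$ by $q_r$ with $r=1-\delta_b$. This yields
$$\sup_N|\Delta_N(h_b,f)(x)|\le2\sup_M|T_{M,r}(h_bf)(x)|+2|h_b(x)|f^*(x)+e_b(x),\tag{6}$$
where
$$e_b(x)=\int_Q|(q_1-q_r)(x-y)|\,|h_b(y)-h_b(x)|f(y)\,dy .$$

By Lemma 2 and (5), the first term in (6) has norm at most $CA^{1/2}2^b\eta_b$ in $L_2(E_A)$. By (5), $\sum|h_b(x)|<\infty$ at almost all $x$ with $f(x)>0$. For the last term we use
$$|(q_1-q_r)(t)|\le\frac{C\delta_b}{|t|(|t|+\delta_b)},\qquad|t|\le\pi .$$
By (5), the range $|x-y|\le\delta_{b-1}$ contributes at most $C\eta_b$ to $\int e_b\,dx$. The remaining range contributes at most $C\delta_b\delta_{b-1}^{-2}(\|m\|_1+\eta_b)=O(\delta_{b-1}^2)$.

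Thus (6) is summable in $b$ at almost all points of $E_A\cap\{f>0\}$. Since $m_b\to m$ in $L_1(f)$ and almost everywhere,
$$\Delta_N(m,f)=\Delta_N(m_{b_0},f)+\sum_b\Delta_N(h_b,f)$$
almost everywhere. The functions $m_{b_0}$ and $h_b$ are smooth, so each term tends to zero by the Riemann–Lebesgue lemma. Dominated convergence and Lemma 1 complete the proof. ∎

**THEOREM 2.** *Let $f$ be any density, let $\mathrm EY^2<\infty$, and let (S) hold. At almost all $x$ with $f(x)>0$ the following statements are true.*

*(a) If $\liminf_NS_Nf(x)>0$, then $\hat m(x)\to m(x)$ in probability for every sequence satisfying (3). If, in addition, $Y$ is bounded and $\sum_n\exp\{-\alpha n/N(n)\}<\infty$ for all $\alpha>0$, the convergence is almost complete.*

*(b) If $\liminf_NS_Nf(x)\le0$ and $\operatorname{var}\{Y|X=x\}>0$, then convergence in probability fails for some sequence, depending on $x$, which satisfies (3).*

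**PROOF.** The function $2\pi D_N^2/(2N+1)$ is a Fejér kernel with integral one, and $|D_N(t)|\le C\min(N,1/|t|)$ on $Q$. Hence, if $\mathrm E|V|<\infty$, Lebesgue's theorem and the Hardy–Littlewood maximal theorem give
$$\frac\pi N\mathrm E\{VD_N^2(x-X)\}\to\mathrm E\{V|X=x\}f(x),\qquad\mathrm E|VD_N(x-X)|=O(\log N)\tag{7}$$
at almost all $x$. We apply this to $V=1,Y,Y^2$ and to $V_T=(1+Y^2)1_{\{|Y|>T\}}$, $T=1,2,\dots$. We may also assume that $\mathrm E\{V_T|X=x\}\to0$ as $T\to\infty$, and that the arithmetic means of $S_Nf(x)$ tend to $f(x)$.

(a) By (7), the numerator and the denominator of (4) have variance $O(N/n)$. The mean of the numerator tends to zero by Theorem 1, and that of the denominator stays away from zero. This proves the first assertion. For bounded $Y$ the summands and their variances are $O(N)$. Bernstein's inequality then bounds the probability of any fixed deviation from either mean by $2\exp(-\alpha n/N)$ with some $\alpha>0$.

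(b) We have $\limsup S_Nf(x)>0$ and $S_{N+1}f(x)-S_Nf(x)\to0$. Hence $S_{N_i}f(x)\to0$ for some increasing sequence $N_i$. Choose increasing $n_i$ such that $n_i/N_i\to\infty$ and $(n_i/N_i)(S_{N_i}f(x))^2\to0$, and put $N(n)=N_i$ for $n_i\le n<n_{i+1}$.

Along $n=n_i$ the variable $(n/N)^{1/2}\hat f(x)$ is bounded in probability. The numerator of (4) is the mean $\bar W$ of $n$ copies of $W=(Y-m(x))D_N(x-X)$. Consistency would therefore imply $(n/N)^{1/2}\bar W\to0$ in probability.

By (7), $\operatorname{var}W/N$ has a positive limit. For each $\varepsilon>0$ and $T$, the event $|W-\mathrm EW|>\varepsilon(nN)^{1/2}$ eventually implies $|Y|>T$. So (7) for $V_T$ gives Lindeberg's condition, and $(n/N)^{1/2}(\bar W-\mathrm EW)$ has a nondegenerate normal limit. This is a contradiction, whatever the values of $\mathrm EW$. ∎

## 4. Densities built from Riesz products

Let $m$ be real and bounded. Let $P$ be the orthogonal projection of $L_2(Q)$ onto the frequencies $k\le0$, and put $\Gamma u=P(mu)-mPu$. At almost all $x$ outside the closed support of $u$,
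$$\Gamma u(x)=\frac1{2\pi}\int_Q(m(x+t)-m(x))\,u(x+t)\,q_1(t)\,dt .\tag{8}$$
The following lemma builds one density which reproduces the action of $\Gamma$ on countably many test functions.

**LEMMA 3.** *Let $\mathcal N$ be an infinite set of positive integers and let $w\ge0$ be integrable. Let $a_1,a_2,\dots$ be complex measurable functions such that $|a_j|\le1$ and $w$ is bounded on each set $\{a_j\ne0\}$. Suppose that $\sup_j|\Gamma(wa_j)|=\infty$ almost everywhere on a set $E\subset Q$.*

*(a) There is a density $f$, bounded away from zero, such that $\sup_{N\in\mathcal N}|\Delta_N(m,f)|=\infty$ almost everywhere on $E$.*

*(b) Suppose also that $w=1$, that the $a_j$ are smooth, and that every product $u$ of $s$ factors taken from the $a_j$ and $\bar a_j$ satisfies $u^*\le C2^s$. Then $f$ can be chosen so that, in addition, $S_Nf\to f$ almost everywhere as $N$ runs through all integers.*

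**PROOF.** (a) Fix $J$. Let $T\ge1$ bound $w$ on the sets $\{a_j\ne0\}$, $j\le J$. For $N_1,\dots,N_J\in\mathcal N$ put
$$F(x)=\min(w(x),T)\prod_{j=1}^J\big(1+\operatorname{Re}\{a_j(x)e^{iN_jx}\}\big)=\sum_\varepsilon A_\varepsilon(x)e^{i\lambda_\varepsilon x},$$
where $\varepsilon\in\{-1,0,1\}^J$ and $\lambda_\varepsilon=\sum\varepsilon_jN_j$. The function $F$ is nonnegative and bounded, and the $A_\varepsilon$ do not depend on the $N_j$.

Let $N_1$ and all ratios $N_{j+1}/N_j$ tend to infinity. Distinct $\lambda_\varepsilon$ are then at least $N_1$ apart, and eventually $\int F\le1+\int w$. The term with index $\varepsilon$ contributes
$$e^{i\lambda_\varepsilon x}\big(S_I(mA_\varepsilon)-mS_IA_\varepsilon\big)$$
to $\Delta_{N_j}(m,F)$, where $S_I$ is the projection onto the frequencies in $I=[-N_j-\lambda_\varepsilon,N_j-\lambda_\varepsilon]$. Unless $\lambda_\varepsilon=\pm N_j$, both endpoints of $I$ tend to infinity in absolute value, and the contribution tends to zero in $L_2$. The two remaining terms are complex conjugates. Thus
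$$\Delta_{N_j}(m,F)-\operatorname{Re}\{e^{iN_jx}\Gamma(wa_j)\}\to0\quad\text{in }L_2 .\tag{9}$$

Partition $E$ according to the first index $j\le J$ which maximizes $|\Gamma(wa_j)|$. On each part, $N_jx+\arg\Gamma(wa_j)(x)$ becomes uniformly distributed modulo $2\pi$, by the Riemann–Lebesgue lemma. Hence, for any $H$, we can first take $J$ large and then the $N_j$ sufficiently separated so that
$$\max_{j\le J}|\Delta_{N_j}(m,F)|>H\quad\text{on }E\text{, outside a set of measure }1/H .\tag{10}$$

Now let $f_0=1$ and define $f_i=f_{i-1}+\gamma_iF_i$ inductively. Choose $0<\gamma_i\le4^{-i}$ such that $\gamma_iN\le4^{-i}$ for all frequencies $N\in\mathcal N$ used at earlier steps. Since $f_{i-1}$ is bounded, Carleson's theorem gives a number $H_i$ such that $\sup_N|\Delta_N(m,f_{i-1})|\le H_i$ outside a set of measure $2^{-i}$. By (10), choose $F_i$ with
$$\gamma_i\max_j|\Delta_{N_j}(m,F_i)|>H_i+i$$
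on $E$, outside a set of measure $2^{-i}$. As $|\Delta_N(m,u)|\le CN\|u\|_1$, all later steps together contribute $O(1)$ at these frequencies. By the Borel–Cantelli lemma, $1+\sum\gamma_iF_i$ has the required property after normalization.

(b) Let $R_j$ be the product of the first $j$ factors of $F$, with $R_0=1$, and put
$$U_j=\sum_{l\le j}\tfrac12a_le^{iN_lx}R_{l-1},\qquad U=\max_{j\le J}|U_j| .$$
Then $R_j=\bar U_j+1+U_j$. Order the $3^j$ terms of $R_j$ by increasing $\lambda_\varepsilon$, and let $V(x)$ be the largest modulus of the sum of an initial segment, over all $j\le J$.

The terms of $R_j$ come in consecutive groups: first $\frac12\bar a_le^{-iN_lx}R_{l-1}$ for $l=j,\dots,1$, then the constant 1, and then $\frac12a_le^{iN_lx}R_{l-1}$ for $l=1,\dots,j$. The complete groups of an initial segment contribute at most $2U+1$, and the incomplete group at most $V/2$. Therefore $V\le4U+2$.

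Consider $\sum_{k\le M}c_k(F)e^{ikx}$. At most one $\varepsilon$ satisfies $|\lambda_\varepsilon-M|<N_1/2$, and it contributes at most $A_\varepsilon^*\le C$, with $C$ independent of $J$. Every other term enters either completely or not at all, up to an error $\sum_{|k|\ge N_1/2}|c_k(A_\varepsilon)|$. For large $N_1$ these errors add up to less than one, so
$$F^*\le8U+C .\tag{11}$$

To bound $U$, fix $x$ and replace $N_1x,\dots,N_Jx$ by independent uniform angles. Then $R_j$ is a nonnegative martingale with mean one and $R_j\le2R_{j-1}$. Also $U_j$ is a martingale, and its increments have half the conditional variance of those of $R_j$. Stop both when $R_j$ first exceeds $\lambda\ge1$, which happens with probability at most $1/\lambda$. The stopped $R_J$ has second moment at most $2\lambda$, so the stopped $U_J$ has second moment at most $\lambda$. Doob's inequality gives $\mathrm P\{U\ge\lambda\}\le2/\lambda$.

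For uniformly distributed $x$, the vector $(x,N_1x,\dots,N_Jx)$ modulo $2\pi$ tends in law to the uniform distribution, and $U$ is a continuous function of it. By (11), we may therefore also require at step $i$ that $F_i^*\le C2^i$ outside a set of measure $C2^{-i}$. Then $\sum\gamma_iF_i^*<\infty$ almost everywhere. Each $F_i$ is smooth, so dominated convergence gives $S_Nf\to f$ almost everywhere. ∎

## 5. Necessity of the smoothness condition

For a smooth function $u$ on the line put
$$[u]=\|u\|_\infty+\sup_{x,\xi\in R}\Big|\,\mathrm{p.v.}\!\int_{|t|\le1}u(x+t)e^{i\xi t}\frac{dt}t\Big| .$$
Suppose that $u$ is supported in a subinterval of $(-\pi,\pi)$ of length at most one. Its periodic extension satisfies
$$\sum_{k\le M}c_k(u)e^{ikx}=\frac{u(x)}2+\frac1{2\pi}\,\mathrm{p.v.}\!\int_Qu(x+t)e^{-iMt}q_1(t)\,dt .$$
Since $q_1(t)=i/t+O(1)$ on $Q$, it follows that $u^*\le C[u]$.

We shall use van der Corput's inequality, which holds on every interval:
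$$\Big|\int e^{i(\Lambda t^2+\xi t)}\phi(t)\,dt\Big|\le C|\Lambda|^{-1/2}\Big(\sup|\phi|+\int|\phi'|\Big).\tag{12}$$
The next lemma is standard. For its second part compare Stein and Wainger [15].

**LEMMA 4.** *For $0<\delta\le1$ and $|\Lambda|\ge1$,*

*(a) $[u]\le C\|u\|_\infty\log(2/\delta)+C\delta\|u'\|_\infty$;*

*(b) $[e^{i\Lambda y^2}u]\le C(\|u\|_\infty+\|u'\|_1+|\Lambda|^{-1/2}\|u'\|_\infty)$;*

*(c) $[uv]\le[u]\,\|v\|_\infty+\|u\|_1\|v'\|_\infty$;*

*(d) $[u]$ is bounded over all translates and dilates of a fixed smooth function with compact support.*

**PROOF.** The principal value of $\int_{|t|\le\delta}e^{i\xi t}dt/t$ is bounded uniformly in $\xi$ and $\delta$. With Fourier inversion this gives (d). For (a), replace $u(x+t)$ by $u(x)$ on $|t|\le\delta$ and use absolute values elsewhere. For (b), take $\delta=|\Lambda|^{-1/2}$ and absorb $2\Lambda x$ into $\xi$. Replace $u(x+t)e^{i\Lambda t^2}$ by $u(x)$ on $|t|\le\delta$, and apply (12) with $\phi(t)=u(x+t)/t$ elsewhere. For (c), replace $v(x+t)$ by $v(x)$. ∎

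Let $\psi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For $b=1,2,\dots$ put
$$\rho_b=\exp(-16^b),\qquad\Lambda_b=\rho_b^{-8},\qquad\sigma_b(t)=\big(\psi(t/\rho_b)-\psi(t/\rho_b^2)\big)\operatorname{sgn}t .$$
The $\sigma_b$ are smooth and have disjoint supports, contained in $\rho_b^2/2\le|t|\le\rho_b$. Moreover,
$$|\sigma_b|\le1,\qquad\|\sigma_b'\|_1\le4,\qquad\|\sigma_b'\|_\infty\le C\rho_b^{-2},\qquad\int\sigma_b(t)\frac{dt}t=2\cdot16^b .\tag{13}$$
Our test functions are
$$v_{b,z}(y)=e^{i\Lambda_by^2}\sigma_b(y-z),\qquad a_{B,z}=\sum_{b\in B}4^{-b}v_{b,z},$$
where $B$ is a finite set. We consider only pairs $(b,z)$ with $|z|+\rho_b<\pi$. The weight $4^{-b}$ is chosen so that its square cancels the logarithm $16^b$.

**LEMMA 5.** *Every product $u$ of $s\ge1$ factors of the form $a_{B,z}$ or $\bar a_{B,z}$ satisfies $u^*\le Cs^4$.*

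**PROOF.** Let $z_1,\dots,z_s$ be the centres of the factors. The product is a sum over $(b_1,\dots,b_s)$ of terms $4^{-b_1-\dots-b_s}p$, where
$$p(y)=e^{i\Lambda y^2}\prod_{j=1}^s\sigma_{b_j}(y-z_j),\qquad\Lambda=\sum_j\pm\Lambda_{b_j}.$$
Put $b=\max b_j$. Lemma 4(a) with $\delta=1/\Lambda_b$ gives, in all cases,
$$[p]\le C(16^b+s).\tag{14}$$
We claim that $[p]\le Cs$ except in two situations:

(I) the maximum $b$ is attained at least four times;

(II) it is attained exactly at two indices $i,j$, and $\rho_b^4<|z_i-z_j|\le2\rho_b$.

By (14) we may assume $s<16^b$. If the terms $\pm\Lambda_b$ do not cancel, then $|\Lambda|\ge\Lambda_b/2$, and the claim follows from Lemma 4(b) and (13).

If they cancel and (I) does not hold, the maximum is attained exactly twice. Then $p=p_0v$, where $p_0=\sigma_b(\cdot-z_i)\sigma_b(\cdot-z_j)$ and $v$ is the product of the factors of lower level, including their phases. We have $\|p_0\|_1\le2\rho_b$ and $\|v'\|_\infty\le Cs\rho_b^{-1/2}$, so Lemma 4(c) gives $[p]\le[p_0]+Cs$.

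If $|z_i-z_j|>2\rho_b$, then $p_0=0$. If $|z_i-z_j|\le\rho_b^4$, the difference $p_0-\sigma_b^2(\cdot-z_i)$ is $O(\rho_b^2)$ and has derivative $O(\rho_b^{-2})$. Its norm $[\,\cdot\,]$ is bounded, by Lemma 4(a) with $\delta=\rho_b^2$. Also
$$\sigma_b^2(t)=\psi^2(t/\rho_b)+(\psi^2-2\psi)(t/\rho_b^2),$$
so $[\sigma_b^2]\le C$ by Lemma 4(d). This proves the claim.

Since $\sum4^{-b}<1$, the bounds $Cs$ contribute at most $Cs$ in total. It remains to add the term $C16^b$ of (14) in the two exceptional situations. Situation (I) contributes at most $Cs^4\sum_b4^{-4b}16^b\le Cs^4$. The intervals $(\rho_b^4,2\rho_b]$ are disjoint, so for each pair $i,j$ at most one $b$ occurs in (II). That situation therefore contributes at most $Cs^2$. ∎

**LEMMA 6.** *For every modulus of continuity $\omega$ there are a periodic $m\in H^\omega$ with $1/4\le m\le3/4$ and numbers $\alpha_b\ge0$ such that, uniformly in $z$,*
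$$\int(m(z+t)-m(z))\,v_{b,z}(z+t)\frac{dt}t=16^b\alpha_b+O(\rho_b^2).\tag{15}$$
*If (1) fails, then $\sum4^b\alpha_b=\infty$. If Dini's condition fails, then $\sum16^b\alpha_b=\infty$.*

**PROOF.** Let $\beta_b=\omega(1/\Lambda_b)-\omega(1/\Lambda_{b+1})$ if this difference is at least $32^{-b}$, and let $\beta_b=0$ otherwise. Splitting the integral (1) at the points $1/\Lambda_b$ shows that its divergence implies $\sum4^b\omega(1/\Lambda_b)=\infty$. Write $\omega(1/\Lambda_b)$ as a telescoping sum and change the order of summation. This gives $\sum4^b\beta_b=\infty$, since the discarded differences contribute a finite amount. The same argument with $16^b$ applies to Dini's integral.

For a small constant $\kappa>0$ put $\alpha_b=\kappa\beta_b$ and
$$m(y)=\frac12+\sum_b\alpha_b\cos(\Lambda_by^2),\qquad y\in Q .$$
Each cosine is even, so its periodic extension is Lipschitz. For $t>0$ we obtain
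$$|m(y+t)-m(y)|\le C\kappa\sum_b\beta_b\min(1,\Lambda_bt).$$
The terms with $\Lambda_bt\ge1$ add up to at most $\omega(t)$. Nonzero $\beta_b$ are at least $32^{-b}$, so the sum of the other terms is at most a constant times the last nonzero one. By subadditivity, that term is at most $\omega(1/\Lambda_b)\Lambda_bt\le2\omega(t)$. Hence $m\in H^\omega$ and $1/4\le m\le3/4$ for small $\kappa$.

The function $(m(y)-m(z))e^{i\Lambda_by^2}$ is the constant $\alpha_b/2$ plus a combination of functions $e^{i\Lambda y^2}$ with $|\Lambda|\ge\Lambda_b/2$, whose coefficients have bounded absolute sum. By (13), the constant contributes $16^b\alpha_b$ to (15). By (12) with $\phi(t)=\sigma_b(t)/t$, the rest contributes $O(\Lambda_b^{-1/2}\rho_b^{-2})=O(\rho_b^2)$. ∎

**THEOREM 3.** *Let $\omega$ be a modulus of continuity for which (1) fails, and let $N(n)$ be any sequence satisfying (3). There is a distribution with $Y\in\{0,1\}$, $m\in H^\omega$, $1/4\le m\le3/4$ and $\inf_Qf>0$ such that, at almost all $x\in Q$,*

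*(a) $S_Nf(x)\to f(x)$ as $N\to\infty$, and $\hat f(x)\to f(x)$ in probability;*

*(b) $\sup_n|S_{N(n)}(mf)(x)|=\infty$, and $|\hat m(x)|\to\infty$ in probability along a subsequence depending on $x$.*

**PROOF.** Take $m$ from Lemma 6 and fix $x\in(-\pi,\pi)$. By (15) and $q_1(t)=i/t+O(1)$, the right side of (8) for $u=a_{B,x}$ has modulus
$$\frac1{2\pi}\sum_{b\in B}4^b\alpha_b+O(1).$$
This is unbounded as $B$ varies. For fixed $B$, the right side of (8) for $u=a_{B,z}$ is continuous in $z$ near $x$, and $a_{B,z}$ vanishes near $x$ for such $z$.

Let $a_1,a_2,\dots$ enumerate the functions $a_{B,z}$ with rational $z$. Then $|a_j|\le1$ and $\sup_j|\Gamma a_j|=\infty$ almost everywhere. By Lemma 5, both parts of Lemma 3 apply with $w=1$, $E=Q$ and $\mathcal N=\{N(n)\}$. This gives the assertions about partial sums.

Let $X$ have the resulting density and let $\mathrm P\{Y=1|X=x\}=m(x)$. By (7), the variances of $\hat f(x)$ and $\hat g(x)$ tend to zero at almost all $x$. The assertions about the estimates follow. ∎

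## 6. Equiconvergence for all densities

Theorem 1 says nothing about points at which the partial sums of $f$ are unbounded. We now show that equiconvergence for every density can come only from absolute convergence. Put
$$K(x,y)=\frac{|m(x)-m(y)|}{|e^{ix}-e^{iy}|},\qquad Kf(x)=\int_QK(x,y)f(y)\,dy .$$

**THEOREM 4.** *Let $m$ be bounded and let $\mathcal N$ be an infinite set of positive integers. The following are equivalent.*

*(i) For every density $f$, $\Delta_N(m,f)\to0$ almost everywhere along $\mathcal N$.*

*(ii) For every density $f$, $Kf<\infty$ almost everywhere.*

*(iii) There is an almost everywhere positive function $u$ with $\operatorname{ess\,sup}_y\int_QK(x,y)u(x)\,dx<\infty$.*

*These properties hold for all periodic $m\in H^\omega$ if and only if $\omega$ satisfies Dini's condition.*

**PROOF.** Fubini's theorem shows that (iii) implies (ii). The Riemann–Lebesgue lemma shows that (ii) implies (i).

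Suppose that (ii) fails, so that $Kw=\infty$ on a set $E$ of positive measure for some density $w$. Let $a_j$ enumerate the functions $a1_{\{w\le T\}}$, where $T$ is an integer and $a$ is a step function with rational jump points and complex rational values of modulus at most one. Apply (8) to those $a$ which vanish near $x$. This gives $2\pi\sup_j|\Gamma(wa_j)(x)|\ge Kw(x)$ almost everywhere. By Lemma 3(a), (i) fails.

The implication from (ii) to (iii) is an instance of Nikishin's factorization principle [10]. Under (ii), the functions $Kf$ are bounded in measure uniformly over densities. Indeed, otherwise there are densities $f_i$ with $Kf_i>4^i$ on sets of measure bounded below, and $\sum2^{-i}f_i$ violates (ii).

Given $\varepsilon>0$, consider the convex weak-star compact set $\mathcal U=\{0\le u\le1:\int u\ge2\pi-\varepsilon\}$. There is $A_\varepsilon\ge1$ such that for each density some $u\in\mathcal U$ satisfies $\int uKf\le A_\varepsilon$. The minimax theorem, applied to the kernel $\min(K,T)$, gives one $u$ for all densities. By compactness, one $u_\varepsilon$ serves for all $T$. Then $\sum_i2^{-i}u_{1/i}/A_{1/i}$ satisfies (iii).

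Dini's condition gives (iii) with $u=1$. If it fails, take $m$ from Lemma 6. The $\sigma_b$ have disjoint supports, so summing (15) shows that $\int K(x,y)\,dy=\infty$ for all $x\in(-\pi,\pi)$. Thus (ii) fails. ∎

## 7. Hermite series estimate

Now $X$ takes values in the real line, and the functions in Condition (S) are no longer periodic. Let $h_k$ be the orthonormal Hermite functions. The estimate uses the kernel $d_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y)$. We write $S_N^Hu(x)=\int d_N(x,y)u(y)\,dy$ and $\nu=\lfloor(2N)^{1/2}\rfloor$, and replace (3) by
$$N(n)\to\infty,\qquad N^{1/2}(n)/n\to0 .\tag{16}$$
We need the classical equiconvergence theorem, cf. Szegő ([16], Theorem 9.1.6), in the following form.

**LEMMA 7.** *Let $x$ be interior to an interval $I$ of length at most $2\pi$. Then*
$$\sup_{N,y}|d_N(x,y)-D_\nu(x-y)1_I(y)|<\infty ,\tag{17}$$
*and $S_N^Hu(x)-\int_ID_\nu(x-y)u(y)\,dy\to0$ for every integrable $u$.*

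**PROOF.** For $x,y$ in a bounded set, $\pi d_N(x,y)=\sin(\mu(x-y))/(x-y)+O(1)$, where $2\mu=(2N+1)^{1/2}+(2N+3)^{1/2}$; see Sansone [13] and [6], Section 5. Since $\mu-\nu=O(1)$, this gives (17) for $y\in I$.

For $y\notin I$ we use $|h_k(y)|\le C(k+1)^{-1/4}(1+|y|)^{1/3}$, see [16], Sections 8.22 and 8.91. The Christoffel–Darboux formula then gives $|d_N(x,y)|\le C(x)(1+|y|)^{1/3}/|x-y|$, which is bounded.

The last assertion holds for smooth $u$ with compact support, since both expressions tend to $u(x)$. By (17) it extends to $L_1$. ∎

**THEOREM 5.** *(a) Let $X$ have any density on the line, let $\mathrm EY^2<\infty$, and let (S) hold. Then the conclusions of Theorem 2 hold for the Hermite estimate, with $S_N^H$ in place of $S_N$, (16) in place of (3), and $N^{1/2}(n)$ in place of $N(n)$ in the exponential series.*

*(b) Let $\omega$ be a modulus of continuity for which (1) fails, and let $N(n)$ satisfy (16). Then the conclusions of Theorem 3 hold for the Hermite estimate and the sums $S_N^H$, with a density vanishing outside $Q$.*

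**PROOF.** (a) Let $I$ be an interval of length 4. Restrict $f1_I$ and $m$ to the concentric interval of length $2\pi$ and extend them periodically. For $\delta\le1$ this does not increase $\Omega(\delta)$, and the normalization of the density plays no role in Theorem 1. As $N$ runs through the integers, $\nu$ takes every large integer value. Theorem 1 and Lemma 7 therefore give
$$S_N^H(mf)(x)-m(x)S_N^Hf(x)\to0$$
at almost all $x\in I$ with $f(x)>0$ and $\inf_NS_N^Hf(x)>-\infty$.

By (17), $\sup_y|d_N(x,y)|=O(\nu)$, and (7) holds with $d_N$ in place of $D_N$ and with normalization $\nu$ in place of $N$. By Lemma 7, $S_N^Hf(x)$ has the same limit points as the Fourier sums of $f1_I$. The proof of Theorem 2 now applies with $\nu/n$ in place of $N/n$. Countably many intervals $I$ cover the line.

(b) Apply Theorem 3 to the sequence $\lfloor(2N(n))^{1/2}\rfloor$, set the density equal to zero outside $Q$, and use Lemma 7 with $I=Q$. The variances are $O(\nu/n)$, as in (a). ∎

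## 8. Conclusion

For square integrable responses, condition (1) decides exactly for which classes $H^\omega$ the almost everywhere consistency of the series density estimate, for all admissible $N(n)$, implies that of the regression estimate. The necessity concerns the class as a whole. We have not characterized the individual regressions with this property, and we have not treated distributions of $X$ without a density.

Under the condition of Theorem 4, a divergent denominator does harm only by coming close to zero. This can be avoided by choosing the number of terms from the data.

**COROLLARY.** *Let $X$ have any density on $Q$, let $Y$ be bounded, and let a bounded version of $m$ satisfy condition (iii) of Theorem 4. Let $N\to\infty$ and $N\log n/n\to0$. At each $x$, compute the Fourier series estimate with the order $M\in[N,2N)$ which maximizes its denominator. The resulting estimate converges to $m(x)$ almost completely at almost all $x$ with $f(x)>0$.*

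**PROOF.** By (7) and Bernstein's inequality, the deviations of the numerator and the denominator of (4) from their means tend to zero almost completely, uniformly in $M\in[N,2N)$. The means of the numerators tend to zero by Theorem 4. The largest mean of the denominators is at least $N^{-1}\sum_{M=N}^{2N-1}S_Mf(x)$, which tends to $f(x)$ almost everywhere by Lebesgue's theorem on Fejér means. ∎

## REFERENCES

[1] Antonov, N. Yu. (1996). Convergence of Fourier series, *East J. Approx.*, **2**, 187-196.

[2] Carleson, L. (1966). On convergence and growth of partial sums of Fourier series, *Acta Math.*, **116**, 135-157.

[3] Fefferman, C. (1971). On the divergence of multiple Fourier series, *Bull. Amer. Math. Soc.*, **77**, 191-195.

[4] Fernique, X. (1964). Continuité des processus gaussiens, *C. R. Acad. Sci. Paris*, **258**, 6058-6060.

[5] Greblicki, W., Krzyżak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.*, **12**, 1570-1575.

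[6] Greblicki, W. and Pawlak, M. (1985). Fourier and Hermite series estimates of regression functions, *Ann. Inst. Statist. Math.*, **37**, A, 443-454.

[7] Hunt, R. A. (1968). On the convergence of Fourier series, *Orthogonal Expansions and their Continuous Analogues*, 235-255, Southern Illinois Univ. Press, Carbondale.

[8] Kolmogoroff, A. (1923). Une série de Fourier-Lebesgue divergente presque partout, *Fund. Math.*, **4**, 324-328.

[9] Konyagin, S. V. (2005). Divergence everywhere of subsequences of partial sums of trigonometric Fourier series, *Proc. Steklov Inst. Math.*, suppl. 2, S167-S175.

[10] Nikishin, E. M. (1970). Resonance theorems and superlinear operators, *Russian Math. Surveys*, **25**, No. 6, 125-187.

[11] OpenAI (2026). Almost-everywhere Fourier convergence in $L\log L$, preprint, github.com/openai/math.

[12] Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs, *Acta Math.*, **91**, 245-301.

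[13] Sansone, G. (1959). *Orthogonal Functions*, Interscience, New York.

[14] Schipp, F., Wade, W. R. and Simon, P. (1990). *Walsh Series: An Introduction to Dyadic Harmonic Analysis*, Adam Hilger, Bristol.

[15] Stein, E. M. and Wainger, S. (1970). The estimation of an integral arising in multiplier transformations, *Studia Math.*, **35**, 101-104.

[16] Szegő, G. (1959). *Orthogonal Polynomials*, Amer. Math. Soc. Colloq. Publ., **23**.

[17] Zygmund, A. (1959). *Trigonometric Series*, Vols. I and II, Cambridge University Press.
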